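# The worst-case convergence rate of the minimax algorithm for insurance design under Wasserstein-type ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many alternative loss models must be generated to find a nearly optimal insurance contract under ambiguity. The minimax algorithm of Birghila and Pflug adds one worst-case model from a contorted Wasserstein ball in each iteration. We analyze it with the outer problem solved over all admissible contracts. For Lipschitz concave distortions and a contortion power of at least two, the best of the first $m$ contracts has optimality gap $O(1/\log m)$. This order cannot be improved if ties may be broken arbitrarily. For the average value-at-risk and the expected value premium, it is attained along an infinite run for every regular baseline distribution, provided that the loading, the radius and the budget are small enough. No rule for choosing among optimal contracts guarantees an order better than $1/\log^4m$, on instances that depend on $m$. In contrast, when the set of models is accessible only through its worst cases, the optimal order among deterministic methods is exactly $1/m$.

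**JEL code.** G22, D81, C61.

**Keywords:** insurance contract optimization, distributional robustness, minimax algorithm, contorted Wasserstein distance, lower bounds.

## 1 Introduction

The theory of optimal insurance, which goes back to Borch (1960) and Arrow (1963), was developed for a known loss distribution. When risk and premium are both given by distortions, the problem is linear in the marginal indemnity and has an explicit solution (see Assa (2015), Zhuang et al. (2016)). If several distributions are plausible, it becomes a minimax problem. Asimit et al. (2017) treat finitely many models. Boonen and Jiang (2025) and Jiang et al. (2026) derive optimal contracts for Wasserstein and Bregman–Wasserstein balls under the expected value premium.

Birghila and Pflug (2019) take an algorithmic approach. Their ambiguity set is a ball in a *contorted* Wasserstein distance, which makes changes in the tail expensive. Following Pflug and Wozabal (2007), they alternate between an outer problem, which selects the best contract against the models found so far, and an inner problem, which adds a worst-case model for that contract. They stop after a prescribed number $m$ of models and give no estimate of the remaining error.

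This scheme is a version of the cutting-plane method of Kelley (1960). In finite dimension, the standard bound on its number of iterations is exponential in the dimension, although few iterations are often enough in practice (see Mutapcic and Boyd (2009) and Kuhn et al. (2024), Section 9.2). Exponential lower bounds are known for a specially designed convex function (Nesterov (2004), Section 3.3.2) and, for the related double oracle algorithm, for specially designed games (Zhang and Sandholm (2024)). The first example, and several of the latter ones, rely on unfavorable tie-breaking. Other iterative methods for Wasserstein balls are analyzed by Luo and Mehrotra (2017) and Chen et al. (2026). These results do not determine the rate in the insurance problem, where the contracts form an infinite-dimensional set but the loss is one-dimensional and the objective has a very special form. We are not aware of an earlier rate, or lower bound, for this problem.

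The objective of this paper is to find the rate of the minimax algorithm and to determine how far it can be improved. Let the power of contortion be at least two. For Lipschitz concave distortions, the best of the first $m$ contracts has gap $O(1/\log m)$ (proposition 3.1). Our main result is a matching lower bound (proposition 4.1). It holds for the average value-at-risk, the expected value premium and every baseline satisfying mild regularity conditions, when the loading, the radius and the budget are small enough. The instance is fixed, both subproblems are solved exactly, and the bound holds in every iteration of one infinite run.

That run uses ties in both subproblems. A second construction, in which the radius, the budget and the premium distortion depend on $m$, shows that a careful choice of contracts does not restore a polynomial rate. It gives the lower bound $c/\log^4m$ on the ball using ties in the inner problem only, and for every run on a finitely generated set of models inside the ball (proposition 4.3).

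A different outer problem, however, gives the rate $O(1/m)$ (proposition 3.2). No deterministic method has a better order if the set of models is known only through the inner problem (proposition 4.2). Finally, the contortion cannot be dropped: on an ordinary Wasserstein ball there are runs that make no progress at all (proposition 4.4).

Section 2 fixes the notation. In section 3 we state the algorithm and prove the upper bounds. Section 4 constructs the sequences of models that give the lower bounds, and section 5 evaluates one of them in an example. The longest proof is deferred to the appendix.

## 2 Preliminaries and notations

All distributions live on $[0,\infty)$. The survival function of $F$ is $S=1-F$, and sub- and superscripts carry over from $F$ to $S$. We write $X^F$ for a loss with distribution $F$. The baseline distribution is $\hat F$. Integrals without further indication are Lebesgue integrals over $[0,\infty)$.

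**Distortion risk measures.** A concave distortion is a non-decreasing concave function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the risk measure $\rho^g(X^F)=\int g(S)$. The average value-at-risk $\mathrm{AV@R}_\alpha$ corresponds to $g(t)=\min(t/(1-\alpha),1)$.

**Contracts and premium.** We identify a contract with its marginal indemnification function, a measurable $h:[0,\infty)\to[0,1]$. The payment is $I_h(x)=\int_0^xh$. An excess-of-loss (XL) contract is the indicator of an interval. Given a concave distortion $g$, a loading $\theta\ge0$ and a budget $B>0$, the premium and the set of feasible contracts are
$$\pi(h)=(1+\theta)\int g(\hat S)\,h,\qquad \mathcal H_B=\{h:\pi(h)\le B\}.$$
The functional $\pi$ is linear and weak* lower semicontinuous on the set of contracts. Hence $\mathcal H_B$ is convex and weak* compact in $L^\infty$.

**Contorted Wasserstein distance.** Fix $s\in\mathbb N$ and $q\in(0,1)$ with $x_q=\hat F^{-1}(q)>0$.

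**Definition 2.1** (Birghila and Pflug (2019)). Let $\varphi(x)=x$ for $x\le x_q$ and $\varphi(x)=x_q^{1-s}x^s$ otherwise. The contorted Wasserstein distance and the ball of radius $\epsilon>0$ are
$$\mathrm{WD}(F,G)=\int|F-G|\,\varphi',\qquad \mathcal P_\epsilon=\{F:\mathrm{WD}(F,\hat F)\le\epsilon\}.$$

Note that $\varphi'=1$ below $x_q$ and $\varphi'\ge s$ above $x_q$. The case $s=1$ is the ordinary Wasserstein distance.

## 3 Problem formulation and upper bounds

The buyer measures risk with a concave distortion $g_1$. Under the model $F$, the risk of the retained loss plus the premium is
$$\Gamma(h,F)=\int g_1(S)(1-h)+\pi(h).$$
A *model set* is a convex set $\mathcal P$ with $\hat F\in\mathcal P\subseteq\mathcal P_\epsilon$. The optimal value and the optimality gap of a contract are
$$V(\mathcal P)=\inf_{h\in\mathcal H_B}\sup_{F\in\mathcal P}\Gamma(h,F),\qquad \operatorname{gap}(h)=\sup_{F\in\mathcal P}\Gamma(h,F)-V(\mathcal P).$$

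**Definition 3.1.** A *run of the minimax algorithm* on $\mathcal P$ is a sequence $h_1,F_1,h_2,F_2,\dots$ such that, with $\mathcal C_k=\operatorname{conv}(\hat F,F_1,\dots,F_{k-1})$,
$$h_k\in\operatorname*{argmin}_{h\in\mathcal H_B}\ \max_{F\in\mathcal C_k}\Gamma(h,F)\quad\text{(outer problem)},\qquad F_k\in\operatorname*{argmax}_{F\in\mathcal P}\Gamma(h_k,F)\quad\text{(inner problem)}.$$

For $\mathcal P=\mathcal P_\epsilon$ this is the procedure that Birghila and Pflug (2019) describe for their problem $(P_5)$. Their implementation also restricts the contracts to XL contracts, and the models to piecewise linear distributions with Pareto tails. We return to these restrictions in remarks 4.1 and 4.2.

**Assumption 3.1.** We have $s\ge2$, the baseline has a finite $s$-th moment, and $g_1$ is Lipschitz with constant $L$.

Put $\sigma^2=x_q\big(\mathbb E\varphi(X^{\hat F})+\epsilon\big)$. Since $x^2\le x_q\varphi(x)$ and $\mathbb E\varphi(X^F)=\int\varphi'S$, every $F\in\mathcal P_\epsilon$ has second moment at most $\sigma^2$.

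Both upper bounds use the same grid. For $n\ge1$ let
$$y_i=\frac{\sigma i}{n+1-i}\quad(0\le i\le n),\qquad \ell_i=y_i-y_{i-1}=\frac{\sigma(n+1)}{(n+1-i)(n+2-i)}\quad(1\le i\le n).$$
The lengths $\ell_i$ increase with $i$. We say that $z\in\mathbb R^n$ *represents* $h$ if $|I_h(y_i)-z_i|\le\ell_i$ for $1\le i\le n$, and we put $z_0=0$.

**Lemma 3.1.** Under assumption 3.1, for each $F\in\mathcal P_\epsilon$ there is a linear function $\Lambda_F$ on $\mathbb R^n$ such that, whenever $z$ represents $h$,
$$\Big|\int g_1(S)h-\Lambda_F(z)\Big|\le\delta_n:=\frac{16L\sigma}{n+1}.$$

*Proof.* Let $\mu_F$ be the distribution with survival function $g_1(S)$. Then $\int g_1(S)h=\int I_h\,d\mu_F$ and $d\mu_F\le L\,dF$. Let $\bar z$ be the step function equal to $z_i$ on $[y_{i-1},y_i)$ and to $z_n$ on $[y_n,\infty)$, and put $\Lambda_F(z)=\int\bar z\,d\mu_F$.

On $[y_{i-1},y_i)$ we have $|I_h-\bar z|\le2\ell_i$, and $\ell_i\le2(\sigma+y_{i-1})^2/(\sigma(n+1))$. For $x\ge y_n=\sigma n$ we have $|I_h(x)-z_n|\le\ell_n+x-y_n\le x$. In both cases
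$$|I_h(x)-\bar z(x)|\le\frac{4(\sigma+x)^2}{\sigma(n+1)}.$$
Integrate this and use $\mathbb E(\sigma+X^F)^2\le4\sigma^2$. ∎

The next proof counts Lipschitz functions in the manner of Kolmogorov and Tikhomirov (1959).

**Proposition 3.1.** Under assumption 3.1, every run on every model set satisfies
$$\min_{k\le m}\operatorname{gap}(h_k)\le\frac{64L\sigma}{\log_3m},\qquad m\ge4.$$

*Proof.* Let $n$ be the largest integer with $3^n<m$. Represent each contract by $z_i=\ell_i\lfloor I_h(y_i)/\ell_i\rfloor$. Since $I_h(y_i)\in[z_{i-1},z_{i-1}+2\ell_i]$, there are at most three possible values of $z_i$ once $z_{i-1}$ is given. Hence two contracts $h_j$ and $h_k$ with $j<k\le m$ have the same vector $z$. By lemma 3.1,
$$\big|\Gamma(h_j,F)-\Gamma(h_k,F)-\big(\pi(h_j)-\pi(h_k)\big)\big|\le2\delta_n\qquad\text{for all }F\in\mathcal P.$$
As $h_j$ is optimal against $\mathcal C_j$, this implies $\pi(h_j)-\pi(h_k)\le2\delta_n$. Since $F_j\in\mathcal C_k\subseteq\mathcal P$ and $h_k$ is optimal against $\mathcal C_k$,
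$$\sup_{F\in\mathcal P}\Gamma(h_j,F)=\Gamma(h_j,F_j)\le\Gamma(h_k,F_j)+4\delta_n\le V(\mathcal P)+4\delta_n.$$
Finally, $n+1\ge\log_3m$. ∎

To measure the room for improvement, we keep the inner problem and allow any rule for choosing contracts.

**Definition 3.2.** A *method with $m$ queries* knows all data of the problem except the model set $\mathcal P$. It submits up to $m$ contracts, one after another, and receives for each of them a solution of the inner problem. It then returns a contract in $\mathcal H_B$. All its choices are deterministic functions of the data and the previous answers.

We use the center of gravity method of Levin (1965) and Newman (1965). Its usual analysis needs of the order $n\log(1/\delta)$ queries for accuracy $\delta$ in dimension $n$. The logarithm disappears here, because the representatives of a single contract already fill a fraction at least $(2/5)^n$ of the search region.

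**Proposition 3.2.** Under assumption 3.1, for every $m\ge2$ there is a method with $m$ queries whose output has gap at most $64L\sigma/m$, on every model set for which the inner problems have solutions.

*Proof.* Let $n=\lfloor m/2\rfloor$, and let $K_0\subset\mathbb R^n$ be the set of vectors that represent some $h\in\mathcal H_B$. This set is bounded and convex. Its elements satisfy $z_i-z_{i-1}\in[-2\ell_i,3\ell_i]$, so $\operatorname{vol}K_0\le5^n\prod_i\ell_i$. For $z\in K_0$ let $p(z)$ be the least premium of a feasible contract represented by $z$. The minimum exists by compactness, and $p$ is convex.

In step $k$, let $z^k$ be the centroid of $K_{k-1}$. Submit a contract $h_k$ that attains $p(z^k)$, receive $F_k$, and put
$$\psi_k=p-\Lambda_{F_k},\qquad K_k=\{z\in K_{k-1}:\psi_k(z)<\psi_k(z^k)\}.$$
Stop after $2n$ steps, or earlier if the volume becomes zero. Return the $h_k$ with the smallest value $\Gamma(h_k,F_k)$.

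The set $K_k$ is convex and does not contain $z^k$, so it lies in a closed half-space with $z^k$ on its boundary. Grünbaum's theorem (theorem A.1 in the appendix) gives $\operatorname{vol}K_k\le(1-1/e)\operatorname{vol}K_{k-1}$. Since $5(1-1/e)^2<2$, the last set has volume less than $2^n\prod_i\ell_i$.

Let $h\in\mathcal H_B$. Its representatives form a box in $K_0$ of volume $2^n\prod_i\ell_i$. One of them, say $z$, is therefore removed in some step $k$. By lemma 3.1,
$$\Gamma(h_k,F_k)\le\int g_1(S_k)+\psi_k(z^k)+\delta_n\le\int g_1(S_k)+\psi_k(z)+\delta_n\le\Gamma(h,F_k)+2\delta_n.$$
As $h$ was arbitrary, the output has gap at most $2\delta_n\le64L\sigma/m$. ∎

This proposition counts inner problems only. It makes no claim about the cost of computing centroids.

## 4 Slow sequences of alternative models

Throughout this section we impose the following condition.

**Assumption 4.1.** The risk measure is $\mathrm{AV@R}_\alpha$, with $0<\alpha<q$ and $(1+\theta)(1-\alpha)<1$. The baseline has no atoms, has unbounded support and has a finite $s$-th moment. On $[a,x_q]$, where $a=\hat F^{-1}(\alpha)$, it has a density with values in some interval $[f_0,f_1]\subset(0,\infty)$.

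This covers generalized Pareto baselines with shape parameter in $[0,1/s)$. It also covers strictly increasing piecewise linear baselines with a Pareto tail of shape parameter below $1/s$.

Put $\beta=1-\alpha$ and $A=\int\min(\hat S,\beta)$. We work with the rescaled objective
$$\Phi(h,F)=\beta\,\Gamma(h,F)=\int\min(S,\beta)(1-h)+\beta\pi(h).$$
It is non-decreasing in $S$. Every model constructed below agrees with $\hat F$ on $[0,a)$ and satisfies $\hat S\le S\le\beta$ on $[a,\infty)$. On such models $\Phi(h,\cdot)$ is affine, with
$$\Phi(h,F)=\Phi(h,\hat F)+\int(S-\hat S)(1-h).\tag{1}$$
Since $\varphi'\ge1$, we also have
$$\Phi(h,F)\le\Phi(h,\hat F)+\epsilon\qquad\text{for all }F\in\mathcal P_\epsilon.\tag{2}$$

**The saddle point.** Consider the expected value premium $g(t)=t$, and put $b=B/(1+\theta)$ and $\chi=\beta(1+\theta)<1$. For $\epsilon<\int_a^{x_q}(\beta-\hat S)$ there is a unique $\kappa>0$ such that the survival function
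$$S^*=\min\big(\beta,(1+\kappa)\hat S\big)\ \text{ on }[a,x_q),\qquad S^*=\hat S\ \text{ elsewhere},$$
satisfies $\int(S^*-\hat S)=\epsilon$. Define $d\in(a,x_q)$ by $(1+\kappa)\hat S(d)=\beta$, and put
$$N=\int_d^{x_q}\hat S,\qquad \eta=b/N,\qquad v=A+\epsilon-(1+\kappa-\chi)b.$$
Our smallness condition on the radius and the budget is
$$0<\epsilon<\int_a^{x_q}(\beta-\hat S),\qquad 0<b\le\min\Big(\frac N2,\ \int_{x_q}^\infty\hat S\Big).\tag{3}$$

Let $\mathcal M\subset\mathcal P_\epsilon$ consist of the models with $S=S^*$ outside $[d,x_q)$, with $\hat S\le S\le\beta$ on $[d,x_q)$, and with $\int(S-S^*)=0$. A *perturbation* is a function $U\ge0$ that is Lipschitz with constant $\eta/2$ and vanishes outside $(d,x_q)$. It defines
$$h_U=(\eta_U+U')\mathbf 1_{(d,x_q)},\qquad \eta_U=\eta-\frac1N\int U\,d\hat F.$$

The following lemma uses pointwise Lagrangian maximization over survival functions, as in Boonen and Jiang (2025) and Jiang et al. (2026).

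**Lemma 4.1.** Let $s\ge2$ and $g(t)=t$, and let assumption 4.1 and (3) hold. For every perturbation $U$:

1. $\Phi(h,F^*)\ge v$ for all $h\in\mathcal H_B$. Equality holds if and only if $\int\hat Sh=b$ and $h=0$ a.e. outside $(d,x_q)$.
2. $h_U\in\mathcal H_B$, and $\Phi(h_U,F)=v+\int U\,dF^*-\int U\,dF$ for $F\in\mathcal M$.
3. $\Phi(h_U,F)\le v+\int U\,dF^*$ for all $F\in\mathcal P_\epsilon$.

In particular, $V(\mathcal P_\epsilon)=v/\beta$, and $h^*=\eta\mathbf 1_{(d,x_q)}$ is optimal.

*Proof.* 1. We have $\Phi(h,F^*)=A+\epsilon-\int(\min(S^*,\beta)-\chi\hat S)h$. Moreover $\min(S^*,\beta)\le(1+\kappa)\hat S$, with equality exactly on $[d,x_q)$. The claim follows from $\int\hat Sh\le b$.

2. For every distribution, $\int SU'=\int U\,dF$. Thus $0\le\int U\,d\hat F\le\eta N/2$ and $\eta_U\in[\eta/2,\eta]$. As $\eta\le1/2$, we get $0\le h_U\le1$. Also $\int\hat Sh_U=b$, so $\Phi(h_U,F^*)=v$ by part 1. For $F\in\mathcal M$,
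$$\Phi(h_U,F)-v=\int_d^{x_q}(S-S^*)(1-\eta_U-U')=\int U\,dF^*-\int U\,dF.$$

3. Put $\mu=1-\eta_U\in[1/2,1]$ and $r=1-\eta_U\mathbf 1_{(d,x_q)}$. For almost every $x$, the function
$$t\mapsto r(x)\min(t,\beta)-\mu\varphi'(x)\,|t-\hat S(x)|$$
is maximal at $t=S^*(x)$. There are four cases:

- On $[0,a)$ we have $\hat S\ge\beta$, so both terms are maximal at $\hat S(x)$.
- On $(a,d)$ we have $r=1\ge\mu$, so $t=\beta$ is a maximizer.
- On $(d,x_q)$ we have $r=\mu$, so every $t\in[\hat S(x),\beta]$ is a maximizer.
- On $(x_q,\infty)$ we have $\mu\varphi'\ge s/2\ge1$, so $\hat S(x)$ is a maximizer.

Integrating and using $\mathrm{WD}(F,\hat F)\le\epsilon=\mathrm{WD}(F^*,\hat F)$ gives $\int r\min(S,\beta)\le\int r\min(S^*,\beta)$. Furthermore $\int\min(S,\beta)U'\ge0$, because $\min(S,\beta)$ is non-increasing and $U\ge0$. Hence
$$\Phi(h_U,F)\le\int r\min(S^*,\beta)+\chi b=\Phi(h_U,F^*)+\int U\,dF^*.$$

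The last statement follows from parts 1 and 3 with $U=0$. ∎

**Local rearrangements.** Fix an interval $[u,u']\subset(d,x_q)$ of positive length with $S^*(u')\ge\hat S(u)$. Every sufficiently short interval around a given point of $(d,x_q)$ has this property. Let $w>0$ be its mass under $F^*$, and let $\bar x\in(u,u')$ be the corresponding conditional mean. For a probability measure $Q$ on $[u,u']$ with mean $\bar x$, let $F^Q$ be obtained from $F^*$ by replacing its restriction to $[u,u']$ with $wQ$. On $[u,u')$ we have
$$\hat S\le S^*(u')\le S^Q\le S^*(u)\le\beta,$$
and the mean is unchanged. Therefore $F^Q\in\mathcal M$.

We can now prove the main lower bound. As in the example in Nesterov (2004), the value of the outer problem becomes exact early, while its set of solutions shrinks very slowly. Here the successive solutions are indexed by the words of error-correcting codes on finer and finer grids.

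**Proposition 4.1.** Let $s\ge2$ and $g(t)=t$, and let assumption 4.1 and (3) hold. There are a constant $c>0$ and an infinite run on $\mathcal P_\epsilon$, starting from a stop-loss contract, such that
$$\operatorname{gap}(h_k)\ge\frac c{\ln(k+1)}\qquad\text{for all }k\ge1.$$

*Proof.* **Step 1: the first iteration.** By (3) there is $y\ge x_q$ with $\int_y^\infty\hat S=b$. Put $h_1=\mathbf 1_{(y,\infty)}$. Every feasible $h$ satisfies
$$\Phi(h,\hat F)=A-\int(\min(\hat S,\beta)-\chi\hat S)h\ge A-(1-\chi)b,\tag{4}$$
with equality for $h_1$. So $h_1$ solves the first outer problem. By (1) and (2), $F_1=F^*$ solves the inner problem, and $\operatorname{gap}(h_1)=\kappa b/\beta>0$.

**Step 2: the codes.** Choose $\lambda>0$ such that $G=[\bar x-\lambda,\bar x+\lambda]\subset[u,u']$ has mass at most $w/4$ under $F^*$. For each *level* $l\ge2$, put $\ell=\lambda2^{-l}$ and $n=2^{l-2}$. Split the $2n$ odd multiples of $\ell$ in $(0,\lambda)$ into $n$ pairs. A word in $\{0,1\}^n$ selects one number $t$ from each pair. We associate with it the set $Z$ of the $2n$ points $\bar x\pm t$.

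By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of all words lie at Hamming distance less than $n/4$ from a given word. The greedy argument of Gilbert (1952) therefore yields at least $e^{n/8}$ words at mutual distance at least $n/4$. List the sets of these words, first for level 2, then for level 3, and so on. Call the resulting sequence $Z_2,Z_3,\dots$.

If $Z_k$ has level $l$, let $Q_k$ be the uniform distribution on $Z_k$, and put
$$U_k(x)=\frac\eta2\min\big(\ell,\ \operatorname{dist}(x,Z_k\cup(\mathbb R\setminus G))\big),\qquad h_k=h_{U_k},\qquad F_k=F^{Q_k}.$$
The function $U_k$ is a perturbation, and $Q_k$ has mean $\bar x$ by symmetry.

**Step 3: the inner problems.** The model $F_k$ has no mass in $G\setminus Z_k$, so $\int U_k\,dF_k=0$. By parts 2 and 3 of lemma 4.1, $F_k$ is a worst case for $h_k$ in the whole ball, and
$$\beta\operatorname{gap}(h_k)=\int U_k\,dF^*.\tag{5}$$

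**Step 4: the outer problems.** Let $2\le j<k$, and let $\ell$ belong to the level of $Z_k$. The sets $Z_j$ and $Z_k$ and the endpoints of $G$ all lie in $\bar x+\ell\mathbb Z$. At least a quarter of the points of $Z_j$ are outside $Z_k$. If the levels are equal, this is the distance property of the code. If $Z_j$ has a lower level, then $Z_j\subset\bar x+2\ell\mathbb Z$, and the two sets are disjoint.

At the points of $Z_j\setminus Z_k$, the function $U_k$ takes its maximal value $\eta\ell/2$. Hence
$$\int U_k\,dF_j\ge\frac w4\cdot\frac{\eta\ell}2\ge\int U_k\,dF^*,$$
and part 2 of lemma 4.1 gives $\Phi(h_k,F_j)\le v$. Also $\Phi(h_k,\hat F)\le\Phi(h_k,F^*)=v$. By affinity, $\Phi(h_k,\cdot)\le v$ on $\mathcal C_k$. Since $F^*\in\mathcal C_k$, part 1 shows that $h_k$ solves the outer problem.

**Step 5: the gaps.** The interior of $G$ contains $2^l-1$ points of $\bar x+2\ell\mathbb Z$, and $U_k=\eta\ell/2$ at each of them. Under the graph of $U_k$ there are thus $2^l-1$ non-overlapping triangles of area $\eta\ell^2/2$, so
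$$\int U_k\ge\frac\eta2\,\lambda^2\,2^{-l}(1-2^{-l}).\tag{6}$$
If $l\ge3$, all sets of level $l-1$ precede $Z_k$. Hence $k\ge\exp(2^{l-3}/8)$, that is, $2^l\le64\ln k$. The last inequality also holds for $l=2$, since $k\ge2$. The density of $F^*$ on $G$ is at least $f_0$, so (5) and (6) give
$$\operatorname{gap}(h_k)\ge\frac{f_0\eta\lambda^2}{256\,\beta\ln k},\qquad k\ge2.\qquad∎$$

By propositions 3.1 and 4.1, on each of these instances the worst-case number of models needed to reach gap $\delta$ is $\exp(\Theta(1/\delta))$. The difficulty lies in the outer problem: the first model found is already the least favorable one.

**Remark 4.1.** Restricting the outer problem to XL contracts does not help on these instances, because their gaps are bounded away from zero.

To see this, note that the feasible XL contracts, including the empty and the unbounded ones, form a weak* compact set on which the gap is lower semicontinuous. It therefore suffices to exclude gap zero. By part 1 of lemma 4.1, an optimal XL contract $h$ is supported in $[d,x_q]$ and has $\int\hat Sh=b\in(0,N)$. Thus $I_h$ has a kink in $(d,x_q)$. Take a short interval $[u,u']$ around it, on which $I_h$ is convex or concave and not affine. Let $Q$ be the point mass at $\bar x$ in the convex case, and the distribution on $\{u,u'\}$ with mean $\bar x$ in the concave case. Then $\int I_h\,dF^Q<\int I_h\,dF^*$, so $\Phi(h,F^Q)>v$, a contradiction.

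For this reason we do not use the reduction to XL contracts in proposition 3.2 of Birghila and Pflug (2019). Its proof needs the ratio $g_1(S)/g(\hat S)$ to increase and then decrease for the least favorable model, which need not hold when that model differs from $\hat F$.

Next we show that the order in proposition 3.2 is optimal. The proof is a resisting oracle argument in the sense of Nemirovski and Yudin (1983).

**Proposition 4.2.** Let $s\ge2$ and $g(t)=t$, and let assumption 4.1 and (3) hold. There is $c>0$ with the following property. For every $m\ge1$ and every method with $m$ queries, there are a model set $\mathcal P=\operatorname{conv}(\hat F,F_1,\dots,F_{m+1})$ and correct answers to the queries such that the output has gap at least $c/m$.

*Proof.* For every contract $h$,
$$\Phi(h,F^Q)-\Phi(h,F^*)=\int I_h\,dF^*-\int I_h\,dF^Q.$$
The minimum of $\int I_h\,dQ$ over the probability measures on $[u,u']$ with mean $\bar x$ is the value at $\bar x$ of the convex envelope of $I_h$ on $[u,u']$. It is attained by a measure $Q(h)$ with at most two atoms. We answer the query $h$ with $F^{Q(h)}$. Since $F^*$ is itself of the form $F^Q$,
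$$\Phi(h,F^{Q(h)})=\max_Q\Phi(h,F^Q)\ge\Phi(h,F^*)\ge\Phi(h,\hat F).$$

We may assume that all $m$ queries are used. Let $F_1,\dots,F_m$ be the answers, let $\bar h$ be the output, and put $F_{m+1}=F^{Q(\bar h)}$. By the last display and affinity, all answers are correct for $\mathcal P$. By part 1 of lemma 4.1, $\Phi(\bar h,F_{m+1})\ge v$.

Let $Z$ be the set of the at most $2(m+1)$ atoms of the measures $Q$ used. Define
$$\ell=\frac1{m+1}\min\Big(u-d,\ x_q-u',\ \frac w{4(1+\kappa)f_1}\Big),\qquad U(x)=\frac\eta2\big(\ell-\operatorname{dist}(x,Z)\big)_+.$$
This is a perturbation, and for all $j$,
$$\int U\,dF_j\ge\frac{w\eta\ell}2,\qquad \int U\,dF^*\le(1+\kappa)f_1(m+1)\eta\ell^2\le\frac{w\eta\ell}4.$$
By part 2 of lemma 4.1, $\Phi(h_U,\hat F)\le\Phi(h_U,F_j)\le v-w\eta\ell/4$ for all $j$. Hence $\beta V(\mathcal P)\le v-w\eta\ell/4$ and $\operatorname{gap}(\bar h)\ge w\eta\ell/(4\beta)$. ∎

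**Tie-breaking.** One may hope to repair the minimax algorithm by choosing well among the solutions of the outer problem, for example by taking the one closest to the previous contract. The next result shows that no such rule guarantees a polynomial rate uniformly over instances.

**Proposition 4.3.** Let $s\ge2$, and fix $\hat F,q,\alpha,\theta$ satisfying assumption 4.1. There is $c>0$ such that, for every sufficiently large $m$, one can choose $\epsilon,B\in(0,1)$ and a strictly increasing concave distortion $g$ with two linear pieces for which the following hold.

1. For $\mathcal P=\mathcal P_\epsilon$ there are fixed models $F_1,\dots,F_m$ with the following property. For each $k\le m$ and *every* solution $h_k$ of the outer problem on $\mathcal C_k$, the model $F_k$ solves the inner problem, and $\operatorname{gap}(h_k)\ge c/\ln^4m$.
2. There is a model set, generated by finitely many models, on which *every* run satisfies $\operatorname{gap}(h_k)\ge c/\ln^4m$ for all $k\le m$.

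The proof, given in the appendix, forces the optimal contracts to count in binary.

**Remark 4.2.** Suppose that $\hat F$ is piecewise linear below $x_q$ and has a Pareto tail. Then the models in proposition 4.3 have the same tail, and they are piecewise linear on a common grid with $O(\log m)$ breakpoints. On that grid they satisfy assumption 4.1 of Birghila and Pflug (2019), so they also solve the discretized inner problems. The number of iterations can thus be exponential in the number of breakpoints.

**The role of the contortion.** Proposition 3.1 fails for $s=1$.

**Proposition 4.4.** Let $s=1$ and $g(t)=t$, and let assumption 4.1 and (3) hold. There is an infinite run on $\mathcal P_\epsilon$, consisting of XL contracts, along which the gap is constant and positive.

*Proof.* Choose $\kappa'\in(0,\kappa)$ with $\int_a^\infty\big(\min(\beta,(1+\kappa')\hat S)-\hat S\big)=\epsilon$. Let $F'$ be the model whose survival function is this minimum on $[a,\infty)$ and $\hat S$ on $[0,a)$. Define $d'\in(a,d)$ by $(1+\kappa')\hat S(d')=\beta$, and put $\eta'=b/\int_{d'}^\infty\hat S\le1/2$. The first three cases in the proof of part 3 of lemma 4.1, with $\mu=1-\eta'$ and with $(d',\infty)$ in place of $(d,x_q)$, show that $F'$ is a worst case for the contract $\eta'\mathbf 1_{(d',\infty)}$. Therefore
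$$\beta V(\mathcal P_\epsilon)\le A+\epsilon-(1+\kappa'-\chi)b.$$

Choose $y_1>x_q$ with $\int_{y_1}^\infty\hat S<b$. Define $y_{k+1}>y_k$ and $z_k\in(a,y_1)$ by
$$\int_{y_k}^{y_{k+1}}\big(\hat S(y_k)-\hat S\big)=\epsilon,\qquad\int_{z_k}^{y_k}\hat S=b.$$
Let $h_k=\mathbf 1_{(z_k,y_k)}$. Let $S_k$ equal $\hat S(y_k)$ on $[y_k,y_{k+1})$ and $\hat S$ elsewhere.

By (1), $\Phi(h_k,\cdot)=A-(1-\chi)b$ on $\mathcal C_k$, so $h_k$ solves the outer problem by (4). By (1) and (2), $F_k$ solves the inner problem, with value $A+\epsilon-(1-\chi)b$. The gap is thus independent of $k$ and at least $\kappa'b/\beta$. ∎

## 5 Numerical example

Take $\alpha=0.8$, $\theta=0.2$, $s=2$, $q=0.95$, the expected value premium, and
$$\hat S(x)=\begin{cases}1-0.8x,&0\le x\le1,\\0.25-0.05x,&1\le x\le4,\\0.05\,(x/4)^{-3},&x\ge4.\end{cases}$$
For $\epsilon=11/120$ and $B=0.12$, condition (3) holds with $\kappa=1/3$, $d=2$, $x_q=4$ and $\eta=1/2$. The contract $h^*$ pays half of the layer from 2 to 4, and $V(\mathcal P_\epsilon)\approx3.2867$. The run of proposition 4.1 starts from the stop-loss contract with deductible 4, whose gap is $1/6$.

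We may take $[u,u']=[2.2,2.8]$ and $\lambda=0.075$. The density of $F^*$ on this interval is $1/15$. The size of the codes and formulas (5) and (6) give table 1.

Table 1: Lower bounds along the run of proposition 4.1.

| Level $l$ | Iterations up to the end of level $l$ | Gap in each of these iterations |
|---|---|---|
| 8 | $\ge2.9\cdot10^{3}$ | $\ge1.8\cdot10^{-6}$ |
| 9 | $\ge8.8\cdot10^{6}$ | $\ge9.1\cdot10^{-7}$ |
| 10 | $\ge7.8\cdot10^{13}$ | $\ge4.5\cdot10^{-7}$ |

Each halving of the gap bound squares the bound on the number of iterations. The gaps themselves are small in this example. The table illustrates the order of convergence in the worst case and says nothing about the typical behavior of a solver.

## 6 Conclusion

For Lipschitz concave distortions and contortion power at least two, the minimax algorithm over all admissible contracts has worst-case rate exactly $1/\log m$. The lower bound already holds for the average value-at-risk with the expected value premium. Replacing the outer problem reduces the worst-case number of models needed for accuracy $\delta$ from $\exp(\Theta(1/\delta))$ to $O(1/\delta)$. No deterministic method that sees the model set only through its worst cases can improve this order.

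Two questions remain open. Under the best rule for choosing among optimal contracts, we have only placed the uniform rate between $1/\log^4m$ and $1/\log m$. Moreover, our lower bounds on the full ball use ties in the inner problem. We do not know whether a suitable rule for choosing among worst-case models gives a polynomial rate there.

## Appendix

**Proof of proposition 4.3.** Binary counters are a standard source of exponential examples; see Klee and Minty (1972) and Zhang and Sandholm (2024). Here each digit is a thin layer of losses, and the digit equals one when the layer is partly insured.

Let $n=\lceil\log_2m\rceil$ be large and put $M=2^n+1$. Implied constants do not depend on $n$.

**Step 1: the models.** Fix $1-q<t_0<t_1<\beta$ and three disjoint closed intervals $J,J',J''\subset(t_0,t_1)$ of positive length. For an interval $E\subset[t_0,t_1]$ put $\nu(E)=\int\mathbf 1_{\{\hat S\in E\}}\hat S$. By assumption 4.1, $\nu(E)\ge t_0|E|/f_1$, and the set $\{\hat S\in E\}$ has length at most $|E|/f_0$. Define
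$$\gamma=\frac{f_0\,\nu(J'')}{6n^3},\qquad H=n\gamma,\qquad b=\frac{2t_0n^2\gamma}{f_1}.$$

Choose closed intervals $J_0,\dots,J_{n-1}\subset J$ of length $6H$, at mutual distance at least $|J|/(2n)$. This is possible because $nH\to0$. Put $J_n=J'$. For $0\le i\le n$, let $\omega_i(t)$ be the continuous function that equals $t$ on the middle third of $J_i$, vanishes outside $J_i$, and is affine on the two outer thirds. Then $0\le\omega_i(t)\le t$.

Let $D_*$ be the continuous function on $[0,1]$ that vanishes outside $(t_0,t_1)$, satisfies
$$D_*(t)=\gamma t\ \text{ on }J'',\qquad D_*(t)=\gamma(1-2^{i-n})\,t\ \text{ on }J_i\quad(0\le i\le n),$$
and is affine on each remaining interval. Then $0\le D_*(t)\le\gamma t$. We take the radius
$$\epsilon=\int D_*(\hat S),\qquad\text{so that}\qquad\gamma\,\nu(J'')\le\epsilon\le\gamma\,\nu([t_0,t_1]).$$

For $0\le k<2^n$, define $T_k\subseteq\{0,\dots,n-1\}$ by $k=\sum_{i\in T_k}2^i$. Put
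$$D_k=H\sum_{i<n,\ i\notin T_k}\omega_i+c_k\,\omega_n,$$
with $c_k$ chosen such that $\int D_k(\hat S)=\epsilon$. The first term contributes at most $6nH^2/f_0=\gamma\nu(J'')\le\epsilon$ to this integral. Hence $0\le c_k=O(\gamma)$, and $c_k\le H$ for large $n$.

For large $n$, all slopes of $D_*$ and of the $D_k$ are at most $1/2$ in absolute value. Put
$$\Delta_1=D_*(\hat S),\qquad\Delta_{k+2}=D_k(\hat S),\qquad S_j=\hat S+\Delta_j\quad(1\le j\le M).$$
Each $S_j$ is a continuous survival function. It differs from $\hat S$ only inside $(a,x_q)$, and it is at most $t_1<\beta$ where it differs. Thus $F_j\in\mathcal P_\epsilon$, and by (1),
$$\Phi(h,F_j)=\Phi(h,\hat F)+\epsilon-\int\Delta_jh.\tag{7}$$

**Step 2: the premium and the gap.** Let $\kappa$ be the number associated with $\epsilon$ in section 4. Since $S^*-\hat S\le\kappa\hat S$, we have $\kappa\ge\epsilon/\int_a^{x_q}\hat S$. So $\zeta=\min(\gamma,\kappa)$ is of order $n^{-3}$, and $\zeta b$ is of order $n^{-4}$. Define $\tau$ by $1/(1-\tau)=1+\zeta/4$, and put
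$$g(t)=\frac{t-\tau(t-t_1)_+}{1-\tau(1-t_1)},\qquad1+\theta'=\frac{1+\theta}{1-\tau(1-t_1)},\qquad B=(1+\theta')b.$$
Let $\tilde S=\hat S-\tau(\hat S-t_1)_+$, so that $\tilde S\le\hat S\le(1+\zeta/4)\tilde S$. In this proof we write $\chi=\beta(1+\theta')$, which is less than 1 for large $n$. The budget constraint reads $\int\tilde Sh\le b$, and for feasible $h$,
$$\Phi(h,\hat F)=A-W_0(h),\qquad W_0(h):=\int\big(\min(\hat S,\beta)-\chi\tilde S\big)h\le(1+\zeta/4-\chi)b.\tag{8}$$

Both $\epsilon$ and $b$ tend to zero, so (3) holds for large $n$. Apply lemma 4.1 to the expected value premium with loading $\theta'$. Its optimal contract costs no more under the present premium, because $\tilde S\le\hat S$. Hence every model set satisfies $\beta V(\mathcal P)\le A+\epsilon-(1+\kappa-\chi)b$. Together with (8) and $\kappa\ge\zeta$, this gives, for feasible $h$,
$$\sup_{F\in\mathcal P}\Phi(h,F)\ge\Phi(h,\hat F)+\epsilon-\frac{\zeta b}4\quad\Longrightarrow\quad\operatorname{gap}(h)\ge\frac{\zeta b}{2\beta}.\tag{9}$$

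**Step 3: the outer problems.** We claim that, for $1\le j\le M$, every solution $h$ of the outer problem on $\operatorname{conv}(\hat F,F_1,\dots,F_{j-1})$ satisfies
$$\int\Delta_jh=0,\qquad\int\Delta_ih\ge\frac{\zeta b}4\quad(1\le i<j).\tag{10}$$

*Case 1: $j=1$.* The contract maximizes $W_0$. The ratio $\min(\hat S,\beta)/\tilde S$ equals 1 on $\{\hat S\le t_1\}$ and exceeds 1 on $\{t_1<\hat S\le\beta\}$. The integral of $\tilde S$ over the second set exceeds $b$ for large $n$. If $h$ spent any budget on the first set, moving part of it to the second would increase $W_0$. So $h=0$ a.e. on $\{\hat S\le t_1\}$, which gives (10).

*Case 2: $j=k+2$.* By (7), the contract maximizes
$$W(h)=W_0(h)+W_1(h),\qquad W_1(h)=\min_{1\le i<j}\int\Delta_ih.$$
For feasible $h$ put $b_i=\int\mathbf 1_{\{\hat S\in J_i\}}\hat Sh$ and $b'=\int\mathbf 1_{\{\hat S\le t_1\}}\hat Sh$. Let $T_k^c=\{0,\dots,n\}\setminus T_k$. The model $F_1$ gives
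$$W_1(h)\le\gamma\Big(b'-\sum_{i=0}^n2^{i-n}b_i\Big).\tag{11}$$
For $i\in T_k$, change digit $i$ of $k$ to zero and all lower digits to one. The resulting number is smaller than $k$, so its model is already present. It gives
$$W_1(h)\le H\Big(b_i+\sum_{l\in T_k^c,\ l>i}b_l\Big).\tag{12}$$
Add to (11) the inequalities (12) with weights $2^{i-n}/n$. The total weight is $\Theta=1+k2^{-n}/n\in[1,2]$. The terms $b_i$ with $i\in T_k$ cancel. Since $\sum_{i<l}2^i=2^l-1$, we obtain
$$\Theta\,W_1(h)\le\gamma b'-\gamma2^{-n}\sum_{l\in T_k^c}b_l.$$
Moreover, $W_0(h)\le(1-\chi)b'+(1+\zeta/4-\chi)(b-b')$ and $\zeta/4<\gamma/\Theta$. Therefore
$$W(h)\le\Big(1-\chi+\frac\gamma\Theta\Big)b-\frac{\gamma2^{-n}}\Theta\sum_{l\in T_k^c}b_l.\tag{13}$$

The value $(1-\chi+\gamma/\Theta)b$ is attained by the following contract. For each $i\in T_k$, spend $b_i=b/(n\Theta)$ on the losses for which $\hat S$ lies in the middle third of $J_i$. This is possible because that third has $\nu$-measure at least $2Ht_0/f_1=b/n$. Spend the rest of $b$ on $\{\hat S\in J''\}$, which is possible for large $n$. Then $W_0(h)=(1-\chi)b$ and
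$$\int\Delta_1h=\gamma b\Big(1-\frac{k2^{-n}}{n\Theta}\Big)=\frac{\gamma b}\Theta.$$
For $k'<k$ we have $T_k\not\subseteq T_{k'}$, so $\int D_{k'}(\hat S)h\ge Hb/(n\Theta)=\gamma b/\Theta$. Thus $W_1(h)=\gamma b/\Theta$, as required.

By (13), every maximizer has $b_l=0$ for all $l\in T_k^c$, and hence $\int\Delta_{k+2}h=0$. By (8), it also has $W_1(h)\ge(\gamma/\Theta-\zeta/4)b\ge\zeta b/4$. This proves (10).

By (7), (10) and (2), the model $F_j$ is a worst case in $\mathcal P_\epsilon$ for every solution of the $j$-th outer problem. The bound on the gap follows from (9). This proves part 1.

**Step 4: removing the inner ties.** We will choose numbers
$$0<r_1<\dots<r_M<r_{M+1}:=\frac{\zeta b}{8\epsilon}<1.$$
Let $F_j'$ have survival function $\hat S+(1-r_j)\Delta_j$, and let $\mathcal P=\operatorname{conv}(\hat F,F_1',\dots,F_M')$. Then
$$\Phi(h,F_j')-\Phi(h,\hat F)=(1-r_j)\Big(\epsilon-\int\Delta_jh\Big).\tag{14}$$
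Let $O_j$ be the set of $h\in\mathcal H_B$ with
$$(1-r_j)\Big(\epsilon-\int\Delta_jh\Big)>(1-r_{j+1})\epsilon,\qquad\epsilon-\int\Delta_ih<(1-r_{j+1})\epsilon\quad(1\le i<j).$$
This set depends only on $r_j$ and $r_{j+1}$, and it is weak* open in $\mathcal H_B$. By (10), it contains all solutions of the $j$-th outer problem of step 3. The objective of that problem is weak* continuous, and $\mathcal H_B\setminus O_j$ is compact. So on this complement the objective exceeds its minimum by a positive margin.

Replacing $F_i$ by $F_i'$ for all $i<j$ changes the objective by at most $r_{j-1}\epsilon$, and changes nothing if $j=1$. Fix any $r_M\in(0,r_{M+1})$. For $j=M,M-1,\dots,2$, choose $r_{j-1}\in(0,r_j)$ so small that $2r_{j-1}\epsilon$ is less than the $j$-th margin. Then all solutions of the outer problem on $\operatorname{conv}(\hat F,F_1',\dots,F_{j-1}')$ lie in $O_j$.

Let $h\in O_j$. The quantity (14) exceeds $(1-r_{j+1})\epsilon>0$ for the index $j$. For every other index it is at most $(1-r_{j+1})\epsilon$: for smaller indices by the definition of $O_j$, and for larger ones because the $r_i$ increase. By affinity, $F_j'$ is the unique worst case in $\mathcal P$.

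By induction, every run on $\mathcal P$ generates $F_1',\dots,F_M'$ in this order, with $h_j\in O_j$. Since $r_{j+1}\epsilon\le\zeta b/8$, implication (9) applies to each $h_j$. This proves part 2. ∎

The following result was used in proposition 3.2.

**Theorem A.1** (Grünbaum (1960)). Let $K\subset\mathbb R^n$ be a bounded convex set of positive volume. Every closed half-space whose boundary passes through the centroid of $K$ contains at most a fraction $1-1/e$ of the volume of $K$.
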